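# ESTIMATION OF THE SPECTRAL DENSITY OF A GAUSSIAN STATIONARY SEQUENCE ON UNKNOWN BANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian stationary sequence is observed at times $1,\dots,T$. Its spectral density is continuous and bounded away from zero on finitely many separated bands with unknown edges, and does not exceed a known level $\varepsilon_T\to0$ elsewhere. For equicontinuous classes of such densities we find the exact asymptotics of the minimax risk of estimating the edges. The error is of order $1/(T\min\{T,\ln(1/\varepsilon_T)\})$, hence of order $T^{-2}$ for a band-limited sequence. The likelihood ratio converges to an explicit process built from the Bessel function $J_1$, the same for every $\varepsilon_T\to0$. If the density is analytic on one such band and vanishes outside it, the minimax $L_p$-risk is of order $\sqrt{\ln T/T}$ for $1\le p\le4$ and $T^{-2/p}$ for $4<p<\infty$.

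*Key words and phrases.* Band-limited process, band edge, minimax risk, Bayes estimator, Christoffel function. *AMS subject classifications.* 62M15, 62G07, 42C05.

## 1. Introduction.

Let $X_1,\dots,X_T$ be observations of a centred real Gaussian stationary sequence with $\mathbf EX_tX_s=\int_{-\pi}^{\pi}e^{i(t-s)\lambda}f(\lambda)\,d\lambda$. Ibragimov [1] studied the estimation of $f$ on a given band $[a,b]$ on which it is analytic. The minimax rate he found in $L_p[a,b]$ is $\sqrt{\ln T/T}$ for $p<4$. For $p\ge4$ the edges of the band take over and contribute further logarithmic factors. When a signal occupies a band, however, the edges are usually unknown. We ask how accurately they can be found, and what it costs not to know them.

Fix disjoint closed nondegenerate intervals $\Theta_1<\dots<\Theta_{2N}$ in $(0,\pi)$, and let $\Theta$ be their product. For $\theta\in\Theta$ put
$$E_\theta=\{\lambda:\ |\lambda|\in[\theta_1,\theta_2]\cup\dots\cup[\theta_{2N-1},\theta_{2N}]\}.$$
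Fix $0<m<1<M$, a modulus of continuity $\omega$, and numbers $\varepsilon=\varepsilon_T\in[0,1)$. **Throughout, $\varepsilon_T\to0$**; the value $\varepsilon=0$ is allowed. All these quantities are known. Let $F(\theta)$ consist of the even densities $f$ that have modulus of continuity at most $\omega$ on each band and satisfy
$$m\le f\le M\ \text{ on }E_\theta,\qquad 0\le f\le\varepsilon\ \text{ outside }E_\theta. \tag{1.1}$$
No regularity is assumed outside the bands. Write
$$L=\ln(1/\varepsilon)\le\infty,\qquad \Lambda=\min\{T,L\},\qquad \kappa=T\Lambda,\qquad s_j=(-1)^j.$$
Let $f_\theta$ equal $1$ on $E_\theta$ and $\varepsilon$ elsewhere, and let $\Gamma_\theta$ be the corresponding covariance matrix of the sample. The normalizing factors are
$$\kappa_j(\theta)=e(\theta_j)^*\Gamma_\theta^{-1}e(\theta_j),\qquad e(\lambda)=\big(e^{i(t-(T+1)/2)\lambda}\big)_{t=1}^T. \tag{1.2}$$

To describe the limit, put
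$$k(v)=\frac{J_1(2\sqrt v)}{\sqrt v}=\sum_{n\ge0}\frac{(-v)^n}{n!\,(n+1)!}.$$
Then $\int_0^\infty k^2=1$ and $k(v)=O(v^{-3/4})$ as $v\to+\infty$. Let $W$ be a standard complex Wiener process, $\mathbf E|W(1)|^2=1$. Define, on the whole real line,
$$\xi(s)=\int_0^\infty k(s+v)\,dW(v),\qquad Z(t)=\exp\int_0^t\big(|\xi(s)|^2-1\big)\,ds. \tag{1.3}$$
For $r\ge1$ let $\zeta_r$ minimize $y\mapsto\int_{\mathbb R}|y-t|^rZ(t)\,dt$, and let $R_r=\mathbf E|\zeta_r|^r$. For example, $\zeta_2=\int tZ/\int Z$.

**Theorem 1.1.** (i) *For every $r\ge1$ we have $0<R_r<\infty$, and for every $j$*
$$\lim_{T\to\infty}\ \inf_{\hat\theta_j}\ \sup_{\theta\in\Theta,\ f\in F(\theta)}\mathbf E_f\big|\kappa_j(\theta)(\hat\theta_j-\theta_j)\big|^r=R_r. \tag{1.4}$$
*There is an estimator attaining these limits whose errors $s_j\kappa_j(\theta)(\hat\theta_j-\theta_j)$, $1\le j\le 2N$, converge jointly in law to independent copies of $\zeta_r$, uniformly in $\theta$ and $f$.*

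(ii) *Uniformly in $\theta$, $\kappa_j(\theta)\asymp T\min\{T,L\}$. Moreover, with a constant $C_1$ depending only on $\Theta$,*
$$\kappa_j(\theta)\sim\frac{TL}{2\pi}\ \ \text{if }L=o(T),\qquad \kappa_j(\theta)\sim\frac{T^2\sin\theta_j}{4(\cos\theta_1-\cos\theta_2)}\ \ \text{if }N=1,\ L\ge C_1T. \tag{1.5}$$

Thus the usual resolution $2\pi/T$ is divided by the logarithm of the signal-to-noise ratio, until it saturates at order $T^{-2}$. One limit experiment governs this whole range.

**Theorem 1.2.** *Let $g$ be an even positive continuous function on $[-\pi,\pi]$. Let $f^g_\theta$ equal $g$ on $E_\theta$ and $\varepsilon$ elsewhere, and let $\mathbf P^g_\theta$ be the law of the sample. For $u\in\mathbb R^{2N}$ put $\theta(u)_j=\theta_j+s_ju_j/\kappa_j(\theta)$. Under $\mathbf P_\theta^g$, uniformly in $\theta\in\Theta$, the finite-dimensional distributions of $d\mathbf P^g_{\theta(u)}/d\mathbf P^g_\theta$ converge to those of $\prod_jZ_j(u_j)$, where the $Z_j$ are independent copies of $Z$.*

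In particular, the normalized score has a centred exponential limit law, so the family is not locally asymptotically normal.

We return to the problem of [1]. Let $N=1$ and $\theta=(a,b)$. Let $G$ be a bounded complex region containing $[\min\Theta_1,\max\Theta_2]$. Put
$$\Delta_p(T)=\inf_{\hat f}\sup\mathbf E_f\|\hat f-f1_{[a,b]}\|_{L_p(0,\pi)}.$$
The supremum is over $(a,b)\in\Theta$ and over the even $f$ satisfying (1.1) whose restriction to $[a,b]$ continues analytically to $G$, with modulus at most $M$ there.

**Theorem 1.3.** *For $1\le p<\infty$, $p\ne4$,*
$$\Delta_p(T)\asymp\sqrt{\frac{\ln T}{T}}+\big(T\min\{T,L\}\big)^{-1/p}. \tag{1.6}$$
*If $\varepsilon=0$, this holds for $p=4$ as well, so that*
$$\Delta_p(T)\asymp\sqrt{\frac{\ln T}{T}},\quad1\le p\le4;\qquad \Delta_p(T)\asymp T^{-2/p},\quad4<p<\infty.$$

For $L=T^\alpha$, $0<\alpha\le1$, the regime changes at $p=2+2\alpha$. Ibragimov's exponent $4$ is the end of this scale, and the loss beyond the critical exponent is now a power of $T$.

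The white noise approximation of spectral estimation [3] requires a smooth density bounded away from zero and does not apply here. Jumps between positive levels were treated in a parametric setting by Taniguchi [4], who showed that local asymptotic normality fails and that Bayes estimators are efficient. An unknown pole can be located with error $O(T^{-1})$ [5]. The exponential predictability of band-limited sequences goes back to Rosenblatt [6], and Toeplitz determinants with a nearly vanishing symbol are studied in [7]. We have not found the rates or the limit process above in the literature.

Several of our tools are borrowed. The passage from a limit likelihood ratio to an exact risk follows Ibragimov and Khasminskii [2]. The filters of Section 2 are Capon's [8]. Bessel limits of polynomial kernels at an endpoint are well known, see [9]. We need such a limit for weights varying with $T$, and obtain it by the method of Eichinger, Lukić, Simanek and Woracek [10], [11].

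Section 2 proves Theorem 1.1(ii) and Theorem 1.2. Sections 3 and 4 prove Theorem 1.1(i). Section 5 treats analytic densities.

## 2. The likelihood ratio.

**2.1.** The letters $c,C$ denote positive constants independent of $T,\theta,f$, and $T$ is assumed large. By enlarging the intervals $\Theta_j$ slightly, we may use the estimates of this section in a fixed neighbourhood of $\Theta$. Let $\delta\in(0,1)$ be smaller than the distances of the enlarged intervals from one another and from $0$ and $\pi$.

Let $\mathcal T=\mathcal T_T$ be the space of functions $P(\lambda)=\sum_{t=1}^T c_te^{i(t-(T+1)/2)\lambda}$, and put $X(P)=\sum c_tX_t$. Then $\mathbf E_f|X(P)|^2=\int|P|^2f$. Write $\|P\|_\theta^2=\int|P|^2f_\theta$. The reproducing kernel of $\mathcal T$ in this norm is
$$K_\theta(\lambda,\mu)=e(\mu)^*\Gamma_\theta^{-1}e(\lambda).$$
It is real for real arguments, because $\mathcal T$ is closed under conjugation. We have $\kappa_j(\theta)=\max_{P\in\mathcal T}|P(\theta_j)|^2/\|P\|_\theta^2$. Define filters of unit norm by
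$$\phi_{j,\theta}=K_\theta(\cdot,\theta_j)/\sqrt{\kappa_j(\theta)}.$$

*Proof of Theorem 1.1(ii).* First let $L\le c_1T$, with $c_1$ small, and put $\gamma=L/2\pi$. Use the variable $x=s_j(\theta_j-\lambda)$, and let $w$ be the periodic weight equal to $e^{-\gamma x}$ on $(0,2\pi)$. Let $B_n$ be the sum of the squared moduli of an orthonormal basis of $\mathcal T_n$ in $L_2(w)$. Differentiation maps $\mathcal T_n$ into itself and has trace zero, so $\int B_n'w=0$. Integration by parts gives
$$(1-\varepsilon)B_n(0)=\gamma n.$$

We compare $w$ with $f_\theta$. Both lie between $\varepsilon$ and $1$, and $f_\theta=we^{\gamma x}$ for $0<|x|\le\delta$. Take $l=\lceil C\gamma\rceil$ and
$$Q_\pm(x)=\big(\cos(x/2)\pm(\gamma/l)\sin(x/2)\big)^l.$$
On $[-\delta,\delta]$ the function $\ln Q_\pm^2$ is concave, with value $0$ and slope $\pm\gamma$ at zero. Hence $Q_\pm^2\le e^{\pm\gamma x}$ there. For $\delta\le|x|\le\pi$ and $C$ large, $Q_\pm^2\le(\cos(\delta/2)+\gamma/l)^{2l}\le\varepsilon$. Thus $Q_+^2w\le f_\theta$ and $Q_-^2f_\theta\le w$. Multiplying extremal polynomials by $Q_\pm$, we get $B_{T-l}(0)\le\kappa_j\le B_{T+l}(0)$. Therefore
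$$(1-\varepsilon)\kappa_j=\gamma T+O(\gamma^2). \tag{2.1}$$

Next let $N=1$ and $\varepsilon=0$. The even and odd elements of $\mathcal T$ form orthogonal subspaces. Each consists of the functions $\rho(\lambda)Q(\cos\lambda)$ with $\deg Q<n=T/2+O(1)$, where $\rho$ is one of $1$, $\sin\lambda$, $\cos(\lambda/2)$, $\sin(\lambda/2)$. The squared norm is $\int_V|Q|^2w$, where now $V=[\cos\theta_2,\cos\theta_1]$ and $w(\cos\lambda)=2\rho^2(\lambda)/\sin\lambda$.

For the weight $1$, the diagonal of the kernel at an endpoint $x_0$ of $V$ equals $n^2/|V|$, by the values of the Legendre polynomials. Since $\ln w$ is Lipschitz, the preceding comparison works with the multiplier $(1-|x-x_0|/|V|)^l$, which is a polynomial on $V$, and a fixed large $l$. For the weight $w$ it gives $n^2/(|V|w(x_0))+O(n)$. Adding the two subspaces,
$$\kappa_j=\frac{T^2\sin\theta_j}{4|V|}+O(T). \tag{2.2}$$
The $i$-th orthonormal Legendre polynomial of $V$ is bounded by $C^{i+1}$ on $[-1,1]$. Hence $\int_{-\pi}^\pi|P|^2\le e^{CT}\int_{E_\theta}|P|^2$ on $\mathcal T$, and (2.2) persists for $L\ge C_1T$.

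Finally, $\kappa_j$ increases when the weight decreases. So (2.2) gives $\kappa_j\le CT^2$ for all $N$ and $\varepsilon$, and (2.1) gives $\kappa_j\ge cT^2$ for $L\ge c_1T$. ∎

**2.2.** We now find the shape of the filters.

**Lemma 2.1.** *Let $0\le w_n\le1$ be weights on $\mathbb R$ with $\int v^{2n-2}w_n<\infty$ and $w_n\to1_{(0,\infty)}$ almost everywhere. Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials of $w_n$, and let $K_n(z,z')=\sum_{i<n}p_i(z)p_i(z')$. If $K_n(0,0)\to1$, then the $K_n$ are locally bounded on $\mathbb C^2$ and $K_n(z,0)\to k(z)$ locally uniformly.*

*Proof.* We use the following theorem of de Branges [12, Chapter 5]. Let $H(x)$, $x\ge0$, be a measurable real symmetric nonnegative $2\times2$ matrix of trace one. Consider
$$Y'=z\begin{pmatrix}0&-1\\1&0\end{pmatrix}HY.$$
For $\Im z>0$ exactly one solution, up to a factor, has $\int_0^\infty Y^*HY<\infty$. Its ratio $Y_1(0)/Y_2(0)$ is the Weyl function. *If the Weyl functions of $H_n$ converge to that of $H$ locally uniformly in the upper half-plane, then the solutions with a fixed initial value converge locally uniformly in $(x,z)\in[0,\infty)\times\mathbb C$.*

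Our systems will be given by a real vector function $h(\tau)$:
$$Y_1'=-zh_2y,\qquad Y_2'=zh_1y,\qquad y=h_1Y_1+h_2Y_2. \tag{2.3}$$
They take the above form in the time $x=\int_0^\tau|h|^2$.

For $h=(1,-\ln\tau)$ we have $Y_2=-\tau y'$ and $-(\tau y')'=zy$. The solution with $Y(0)=(1,0)$ is
$$y=J_0(2\sqrt{z\tau}),\qquad Y_2=z\tau\,k(z\tau). \tag{2.4}$$
The square integrable solution is given by Macdonald's function:
$$y=2\mathrm K_0(2\sqrt{-z\tau})=-\ln\tau-\ln(-z)-2\gamma_E+O(\tau\ln\tau),\qquad\tau\to0,$$
where $\gamma_E$ is Euler's constant. So the Weyl function is $-\ln(-z)-2\gamma_E$.

Now consider $w_n$. Truncating it far enough out changes $K_n$ by at most $1/n$ on $|z|,|z'|\le n$. We may therefore assume compact support, so that $p_i$ exists for every $i$. Put
$$q_i(z)=\int\frac{p_i(z)-p_i(v)}{z-v}\,w_n(v)\,dv,\qquad b_n=\int\frac{v\,w_n(v)}{1+v^2}\,dv+2\gamma_E.$$
Both sequences $y_i=p_i(z)$ and $y_i=q_i(z)$ satisfy
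$$y_i(z)=y_i(0)+z\sum_{l<i}\big(q_i(0)p_l(0)-p_i(0)q_l(0)\big)y_l(z). \tag{2.5}$$
For $p_i$ this is the orthogonal expansion of $(p_i(z)-p_i(0))/z$. Substituting it into the definition of $q_i$ gives the other case.

Take $h=(p_i(0),\,q_i(0)+b_np_i(0))$ on $[i,i+1)$. This vector is nonzero, and $\int_0^\infty|h|^2=\infty$ because a compactly supported measure has a determinate moment problem. In (2.3), $y$ is constant on each interval $[i,i+1)$. By (2.5) its value is $p_i(z)$ if $Y(0)=(1,0)$, and $q_i(z)+b_np_i(z)$ if $Y(0)=(0,1)$. The sequence
$$q_i(z)+p_i(z)\int\frac{w_n(v)}{v-z}\,dv=\int\frac{p_i(v)w_n(v)}{v-z}\,dv$$
is square summable by Bessel's inequality. Hence the Weyl function is
$$\int\Big(\frac1{v-z}-\frac v{1+v^2}\Big)w_n(v)\,dv-2\gamma_E.$$
By dominated convergence it tends to $-\ln(-z)-2\gamma_E$ locally uniformly. Thus, in the time $x$, the solutions with $Y(0)=(1,0)$ converge to (2.4).

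Let $x_n$ be the time corresponding to $\tau=n$. From (2.3),
$$Y_2(x_n,z)=zK_n(z,0),$$
$$Y_2(x_n,z)Y_1(x_n,z')-Y_1(x_n,z)Y_2(x_n,z')=(z-z')K_n(z,z').$$
The nondecreasing functions $x\mapsto\partial_zY_2(x,0)$ converge to the strictly increasing function $\tau(x)$ of the limit system. Their values at $x_n$ are $K_n(0,0)\to1$. So $x_n$ tends to the time at which $\tau=1$, and both assertions follow. ∎

**Lemma 2.2.** *The following hold uniformly in $\theta$ and locally uniformly in $z\in\mathbb C$. Here $\vartheta$ denotes any of the edges $\pm\theta_i$.*

(a) $\kappa_j^{-1/2}\phi_{j,\theta}(\theta_j-s_jz/\kappa_j)\to k(z)$.

(b) $|P(\vartheta+z/\kappa)|^2\le C\kappa\|P\|_\theta^2$ *for all $P\in\mathcal T$.*

(c) *For fixed $R$, the integral of $\phi_{j,\theta}^2f_\theta$ outside $\{0<s_j\kappa_j(\theta_j-\lambda)<R\}$ tends to $\int_R^\infty k^2$.*

(d) $\kappa^{-1/2}\phi_{j,\theta}(\vartheta+z/\kappa)\to0$ *if $\vartheta\ne\theta_j$.*

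(e) $\kappa_j(\theta(u))/\kappa_j(\theta)\to1$ *uniformly for bounded $u$.*

*Proof.* Let $\theta$ depend on $T$ arbitrarily. Put $x=s_j(\theta_j-\lambda)\in(-\pi,\pi)$ and $v=2\kappa_j\tan(x/2)$. The elements of $\mathcal T$ are exactly the functions $P=\cos^{T-1}(x/2)\,Q(v)$ with $\deg Q<T$. Moreover,
$$\kappa_j\|P\|_\theta^2=\int|Q|^2w_T\,dv,\qquad w_T=\Big(1+\frac{v^2}{4\kappa_j^2}\Big)^{-T}f_\theta.$$
Since $T/\kappa_j^2\to0$ and $\varepsilon\to0$, we have $w_T\to1_{(0,\infty)}$ almost everywhere. The kernel of $w_T$ equals $1$ at $(0,0)$ by the definition of $\kappa_j$. Lemma 2.1 gives (a) and (b); for negative edges use the evenness of $f_\theta$.

Assertion (c) follows from (a), because $\|\phi_{j,\theta}\|_\theta^2=1=\int_0^\infty k^2$.

The entire functions in (d) are locally bounded by (b). By (c) they tend to zero in $L_2$ on a unit interval on the band side of $\vartheta$. Montel's theorem gives (d).

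For (e) we use
$$\frac{\partial\Gamma_\theta}{\partial\theta_i}=s_i(1-\varepsilon)\big(e(\theta_i)e(\theta_i)^*+e(-\theta_i)e(-\theta_i)^*\big). \tag{2.6}$$
It gives
$$\frac{\partial\kappa_j}{\partial\theta_i}=2\cdot1_{\{i=j\}}\,\partial_\lambda K_\theta(\lambda,\theta_j)\big|_{\lambda=\theta_j}-s_i(1-\varepsilon)\big(K_\theta(\theta_i,\theta_j)^2+K_\theta(-\theta_i,\theta_j)^2\big).$$
For $i=j$ the first term is $s_j\kappa_j^2(1+o(1))$, since $k'(0)=-1/2$. To leading order it cancels the term containing $K_\theta(\theta_j,\theta_j)^2$. All other terms are $o(\kappa^2)$ by (d). So $|\nabla\kappa_j|=o(\kappa^2)$, which proves (e). ∎

**2.3.** We pass to the outputs of the filters.

**Lemma 2.3.** *For $\theta\in\Theta$ and $f\in F(\theta)$, the sample can be realized together with independent copies $\xi_1,\dots,\xi_{2N}$ of $\xi$ so that*
$$\mathbf E_f\big|X(\phi_{j,\theta(u)})-\sqrt{f(\theta_j)}\,\xi_j(u_j)\big|^2\to0$$
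*uniformly in $\theta$, $f$ and bounded $u$.*

*Proof.* Use the representation $X(P)=\int_{-\pi}^\pi P\sqrt f\,d\mathcal W$. Here $\mathcal W$ is a standard complex Wiener process on $(0,\pi)$ and $d\mathcal W(-\lambda)=\overline{d\mathcal W(\lambda)}$. Near $\theta_j$ put $v=s_j\kappa_j(\theta_j-\lambda)$. On $0<v<\sqrt\kappa$ the noise $\sqrt{\kappa_j}\,d\mathcal W$ defines a standard complex Wiener process $W_j(v)$. These processes come from disjoint intervals, so they are independent. Continue them independently to $(0,\infty)$ and define $\xi_j$ by (1.3).

Let $|u|_\infty\le A<R$ and $\phi=\phi_{j,\theta(u)}$. By Lemma 2.2(a),(e) and the definition of $F(\theta)$, uniformly on $0<|v|<R$,
$$\kappa_j^{-1/2}\phi\sqrt f=\sqrt{f(\theta_j)}\,k(u_j+v)1_{\{v>0\}}+o(1).$$
Outside the window $|v|<R$ we have $f\le Mf_{\theta(u)}$, except on intervals of length $O(1/\kappa)$ at the other edges. Those intervals contribute $o(1)$ to $\int\phi^2f$, by (d). The rest contributes at most $M\int_{R-A}^\infty k^2+o(1)$, by (c). Apply the isometry of the stochastic integral and let $R\to\infty$. ∎

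*Proof of Theorem 1.2.* The densities $f_\theta^g$ belong to $F(\theta)$ for suitable $m,M,\omega$. Let $u$ be bounded, and put $\theta'=\theta(u)$, $g_j=g(\theta_j')$ and $\phi=\phi_{j,\theta'}$. Let $K^g$ be the kernel of $\mathcal T$ in $L_2(f^g_{\theta'})$, and put
$$\phi^g=g_jK^g(\cdot,\theta_j')/\sqrt{\kappa_j(\theta')}.$$
By the reproducing property, $\phi^g$ is the orthogonal projection of $\phi\,g_jf_{\theta'}/f^g_{\theta'}$ onto $\mathcal T$ in that space. The factor $g_jf_{\theta'}/f_{\theta'}^g$ is bounded, and it tends to $1$ on the window in Lemma 2.2(c). Hence
$$\|\phi^g-\phi\|_{\theta'}\to0,\qquad \int(\phi^g)^2f^g_{\theta'}=g_j+o(1).$$
By Lemma 2.2(b), $\|P\|_\theta\le C\|P\|_{\theta'}$ on $\mathcal T$. Thus $X(\phi^g)-X(\phi)\to0$ in mean square under $\mathbf P_\theta^g$.

Let $\ell_T(u)=\ln(d\mathbf P^g_{\theta(u)}/d\mathbf P^g_\theta)$. Differentiate the Gaussian density, using (2.6) with $g_j-\varepsilon$ in place of $1-\varepsilon$:
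$$\frac{\partial\ell_T}{\partial u_j}=\frac{g_j-\varepsilon}{g_j^2}\,\frac{\kappa_j(\theta')}{\kappa_j(\theta)}\Big(|X(\phi^g)|^2-\int(\phi^g)^2f_{\theta'}^g\Big).$$
By Lemma 2.3, $\mathbf E\big|\partial\ell_T/\partial u_j-(|\xi_j(u_j)|^2-1)\big|\to0$ uniformly for bounded $u$. Integration along the segment from $0$ to $u$ proves the theorem. ∎

Integration along the $j$-th coordinate axis, with unit vector $\mathbf e_j$, also gives
$$\mathbf E\sup_{|t|\le A}\big|\ell_T(t\mathbf e_j)-\ln Z_j(t)\big|\to0 \tag{2.7}$$
for every $A$, uniformly in $\theta$.

## 3. Proof of Theorem 1.1. Upper bounds.

**3.1.** Fix $r\ge1$. For a nondegenerate compact interval $V$, let $\zeta(V)$ minimize $y\mapsto\int_V|y-t|^rZ(t)\,dt$. Since $Z$ is positive, the minimizer is unique. It depends continuously on $\ln Z\in C(V)$.

**Lemma 3.1.** *The variable $\zeta_r$ is well defined, $R_r<\infty$, and*
$$\mathbf E\sup_{V\supset[-A,A]}|\zeta(V)-\zeta_r|^r\to0\qquad(A\to\infty).$$

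*Proof.* Let $z_l=\sup\{Z(t):l\le|t|\le l+1\}$. We first show that $\mathbf P(z_l>e^{-l/2})=O(l^{-q})$ for every $q$.

For $t\in[l,l+1]$ we have $\ln Z(t)\le\int_0^{l+1}|\xi|^2-l$. For $s\ge0$, $\mathbf E|\xi(s)|^2=\int_s^\infty k^2\le C(1+s)^{-1/2}$. So the integral has $L_q$-norm at most $C_q\sqrt l$, and Markov's inequality applies.

For $t\in[-l-1,-l]$ and $l\ge2$ we have
$$\ln Z(t)\le l+1-|\eta_l|^2,\qquad \eta_l=\int_{-l}^{1-l}\xi(s)\,ds.$$
The function $k$ is positive and decreasing on $(-\infty,0]$. Hence the complex Gaussian variable $\eta_l$ has variance at least $k(2-l)^2$, which grows faster than any power of $l$. Since $\mathbf P(|\eta_l|^2\le2l)\le2l/k(2-l)^2$, the claim follows.

Also $\int_0^1Z\ge\int_0^1e^{-t}dt>1/2$. For $V\supset[0,1]$ the triangle inequality therefore gives
$$|\zeta(V)|^r\le2^r\frac{\int_V|t|^rZ}{\int_VZ}\le2^r\sum_{l\ge0}(l+1)^r\min\{1,4z_l\}.$$
The right side has finite expectation. By the Borel–Cantelli lemma $\int|t|^rZ<\infty$ almost surely. So the convex functions being minimized converge as $V\uparrow\mathbb R$, and $\zeta(V)\to\zeta_r$. Dominated convergence completes the proof. ∎

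**3.2.** Next we construct a preliminary estimator with the correct rate. Let $I_T(\lambda)=(2\pi T)^{-1}|\sum X_te^{it\lambda}|^2$ be the periodogram. For real $\psi$ and every $q\ge2$,
$$\Big(\mathbf E_f\Big|\int\psi\,(I_T-\mathbf E_fI_T)\Big|^q\Big)^{1/q}\le C_qMT^{-1/2}\|\psi\|_2. \tag{3.1}$$
Indeed, the quadratic form $\int\psi I_T$ has Hilbert–Schmidt norm at most $(2\pi T)^{-1/2}\|\psi\|_2$, and the covariance matrix has norm at most $2\pi M$. This bounds the variance. The higher central moments of a Gaussian quadratic form are controlled by its variance [1, Lemma 2.5].

The function $\mathbf E_fI_T$ is the Fejér mean of $f$, and the Fejér kernel has mass at most $C/(Tx)$ outside $(-x,x)$. For an interval $V$ of length $d$ this gives
$$\inf_Vf-\frac{C\ln(2+Td)}{Td}\le\frac1d\,\mathbf E_f\int_VI_T\le\sup_Vf+\frac{C\ln(2+Td)}{Td}. \tag{3.2}$$

**Lemma 3.2.** *Let $\alpha<\beta$ lie in $\Theta_j$, and let $d=\beta-\alpha\ge1/\kappa$. There is a test between $\theta_j\le\alpha$ and $\theta_j\ge\beta$ whose error probabilities are at most $C_q(\kappa d)^{-q}$ for every $q$, uniformly over the class.*

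*Proof.* Take $j$ even; the other case is its mirror image. Under the first hypothesis $f\le\varepsilon$ on $(\alpha,\beta+\delta)$. Under the second, $f\ge m$ on $[\alpha,\beta]$. Put $h=c_0\Lambda/T$ with a small constant $c_0<\delta/2$.

If $d>h$, compare $d^{-1}\int_\alpha^\beta I_T$ with $m/2$. By (3.1) and (3.2) the errors are at most $C_q(Td)^{-2q}$. This suffices, since $(Td)^2\ge c_0\kappa d$.

If $d\le h$, we use a variant of Dolph's filter [13]. Let $n=\lceil T/2\rceil$, let $U_{n-1}$ be the Chebyshev polynomial of the second kind, and put
$$P(\lambda)=\Big(\frac{U_{n-1}(y)}n\Big)^2,\qquad y=\frac{\cos((\lambda-\alpha-h)/2)}{\cos(h/2)}.$$
This trigonometric polynomial has degree $n-1$. It belongs to $\mathcal T$, after multiplication by $e^{i\lambda/2}$ if $T$ is even. We have
$$1-y^2=\frac{\sin((\lambda-\alpha)/2)\,\sin((\lambda-\alpha-2h)/2)}{\cos^2(h/2)}.$$
At distance $x>0$ from the arc $[\alpha,\alpha+2h]$ this is at least $cxh$, so $|P|\le\min\{1,C/(\kappa x)\}$ there.

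On the arc write $y=\cosh\varphi$. Then $0\le\varphi\le Ch$, and $|P|=(\sinh n\varphi/(n\sinh\varphi))^2$ lies between $ce^{n\varphi}$ and $e^{2n\varphi}$. For small $c_0$ it follows that $|P|^2\le e^{\Lambda/2}$. Since $\varepsilon\le e^{-\Lambda}$, under the first hypothesis
$$\mathbf E_f|X(P)|^2\le C/\kappa+2he^{-\Lambda/2}\le C/\kappa.$$
On $[\alpha+d/2,\beta]$ we have $n\varphi\ge cT\sqrt{hd}\ge c\sqrt{\kappa d}$. So under the second hypothesis, for some $c_2>0$,
$$\mathbf E_f|X(P)|^2\ge c\kappa^{-1}e^{2c_2\sqrt{\kappa d}}.$$

Compare $|X(P)|^2$ with $\kappa^{-1}e^{c_2\sqrt{\kappa d}}$. Both errors are at most $Ce^{-c_2\sqrt{\kappa d}/2}$. For the first, use Markov's inequality. For the second, bound the Gaussian density of whichever of $\Re X(P)$ and $\Im X(P)$ has the larger variance. ∎

**Lemma 3.3.** *There is an estimator $\tilde\theta$ with values in $\Theta\cap\kappa^{-1}\mathbb Z^{2N}$ such that $\mathbf E_f|\kappa(\tilde\theta-\theta)|^q\le C_q$ for every $q>0$, uniformly over the class.*

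*Proof.* We combine the tests as in [14]. For two grid points of $\Theta_j$ at distance at least $3/\kappa$, apply Lemma 3.2 to the middle third of the interval between them. The point on the accepted side is said to beat the other. For closer pairs choose the winner arbitrarily. Let $\rho(\alpha)$ be the largest distance from $\alpha$ to a point that beats it, or zero if there is none. Let $\tilde\theta_j$ minimize $\rho$.

Let $\alpha_*$ be a grid point within $1/\kappa$ of $\theta_j$. A point at distance $l/\kappa$ from $\alpha_*$, $l\ge3$, beats it with probability at most $C_ql^{-q}$. So all moments of $\kappa\rho(\alpha_*)$ are bounded. One of any two distinct points beats the other, whence
$$|\tilde\theta_j-\alpha_*|\le\max\{\rho(\tilde\theta_j),\rho(\alpha_*)\}=\rho(\alpha_*).\qquad∎$$

**3.3.** We correct $\tilde\theta$ by a Bayes step. Fix $j$ and a large $A$. Write $\theta[t]=\theta(t\mathbf e_j)$, and define $\tilde\theta[t]$ in the same way starting from $\tilde\theta$. Let $\hat g_j$ be the larger of $m$ and the average of $I_T$ between the points $\tilde\theta_j-s_jT^{-1/2}$ and $\tilde\theta_j-2s_jT^{-1/2}$. Put
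$$\hat Z(t)=\exp\int_0^t\Big(\frac{|X(\phi_{j,\tilde\theta[s]})|^2}{\hat g_j}-1\Big)ds.$$
Let $\hat t$ minimize $y\mapsto\int_{-A}^A|y-t|^r\hat Z(t)\,dt$. The estimator is
$$\hat\theta_j=\tilde\theta_j+s_j\hat t/\kappa_j(\tilde\theta).$$

Write $\tilde\theta=\theta(\tilde u)$ and $D_j=s_j\kappa_j(\theta)(\hat\theta_j-\theta_j)$. Use the coupling of Lemma 2.3, and let $Z_j$, $\zeta^{(j)}(V)$ and $\zeta_r^{(j)}$ be built from $\xi_j$.

On the event $|\tilde u|_\infty\le A/2$, the vector $\tilde u$ takes a bounded number of nonrandom values. We may therefore treat these values one at a time. For each of them, (3.1) and (3.2) show that $\hat g_j-f(\theta_j)\to0$ in probability. Lemma 2.3, Lemma 2.2(e) and the mean square continuity of $\xi$ then give
$$\sup_{|t|\le A}\big|\ln\hat Z(t)-\ln Z_j(\tilde u_j+t)+\ln Z_j(\tilde u_j)\big|\to0$$
in probability. Consequently, on this event, the bounded variable $D_j-\zeta^{(j)}([\tilde u_j-A,\tilde u_j+A])$ tends to zero in probability. All these convergences are uniform in $\theta$ and $f$.

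On the complementary event $|D_j|\le C|\tilde u|_\infty$, with $C$ independent of $A$. By Lemma 3.3, both the probability of this event and its contribution to $\mathbf E_f|D_j|^r$ are at most $C/A$. With Lemma 3.1 we obtain
$$\lim_{A\to\infty}\limsup_{T\to\infty}\ \sup_{\theta,f}\mathbf E_f\big|D_j-\zeta_r^{(j)}\big|^r=0.$$
Let $A=A_T\to\infty$ slowly enough. This proves the upper bound in (1.4) and the assertion about the limit law.

## 4. Lower bounds.

The constant $R_r$ cannot be improved even if the shape of the density and all the other edges are known.

**Theorem 4.1.** *Let $g$ be as in Theorem 1.2, and let $\theta$ be an interior point of $\Theta$. Then*
$$\lim_{B\to\infty}\liminf_{T\to\infty}\ \inf_{\hat\theta_j}\sup_{|t|\le B}\mathbf E^g_{\theta[t]}\big|\kappa_j(\theta)\big(\hat\theta_j-\theta[t]_j\big)\big|^r\ge R_r.$$

*Proof.* Give $t$ the uniform distribution on $[-B,B]$, and let $t^*$ be its Bayes estimator for the loss $|\cdot|^r$. The minimax risk is at least
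$$\frac1{2B}\int_{-B}^B\mathbf E_{\theta[t]}^g|t^*-t|^r\,dt.$$
Apply (2.7) at the point $\theta[t]$, together with Lemma 2.2(e). Under $\mathbf P^g_{\theta[t]}$, the bounded variable $t^*-t$ converges in law to $\zeta([-B-t,B-t])$. The Bayes risk therefore tends to
$$\frac12\int_{-1}^1\mathbf E\big|\zeta\big([-B(1+x),B(1-x)]\big)\big|^r\,dx.$$
By Lemma 3.1 and Fatou's lemma, the lower limit of this expression as $B\to\infty$ is at least $R_r$. ∎

Taking $g=1$ and using Lemma 2.2(e), we get the lower bound in (1.4).

Since $Z(1)\ge e^{-1}$, Theorem 1.2 also gives
$$\liminf_{T\to\infty}\int\min\{d\mathbf P^1_\theta,\,d\mathbf P^1_{\theta[1]}\}\ge e^{-1}. \tag{4.1}$$
These two parameter values cannot be distinguished consistently. Hence the limit in (1.4) is positive, that is, $R_r>0$. Theorem 1.1 is proved.

## 5. Analytic spectral densities.

**5.1.** We begin with the upper bound of Theorem 1.3 for $p\ne4$. The densities in question have a common Lipschitz constant on the band, so Lemma 3.3 supplies estimators $\tilde a,\tilde b$. Given an estimator $\hat g$, truncate its values to $[0,M]$ and multiply by $1_{[\tilde a,\tilde b]}$. The error of the resulting estimator $\hat f$ is bounded, and it is at most
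$$\|\hat g-f\|_{L_p[a,b]}+M\big(|\tilde a-a|+|\tilde b-b|\big)^{1/p}. \tag{5.1}$$
The second term has expectation $O(\kappa^{-1/p})$.

Put $\tau=T^{-1/2}$. Move $\tilde a$ and $\tilde b$ inwards, by amounts between $\tau$ and $2\tau$, to points of $\tau\mathbb Z$. Call the resulting interval $V$. Outside an event of probability $O(T^{-1})$, the interval $V$ lies in $[a,b]$, with margins at most $3\tau$. There are boundedly many such intervals, so it is enough to bound the risk for each fixed one.

We use the projection estimator of [1]. Let $P_i$ be the orthonormal Legendre polynomials of $V$, let $D=\lceil C\ln T\rceil$ with $C$ large, and put
$$\hat g=\sum_{i\le D}\Big(\int_VP_iI_T\Big)P_i.$$
The Legendre series of the continuation of $f$ converges geometrically in a fixed neighbourhood of $V$ [15]. So the truncation error on $[a,b]$ is $O(T^{-1})$. Since $D^2\tau\to0$, we have $P_i^2\le CD$ on $[a,b]$. The tail bound for the Fejér kernel gives $\int_V|\mathbf E_fI_T-f|=O(T^{-1}\ln T)$. The bias is therefore $O(D^3/T)$. By (3.1),
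$$\mathbf E_f\|\hat g-\mathbf E_f\hat g\|_{L_p[a,b]}\le CT^{-1/2}\Big\|\Big(\sum_{i\le D}P_i^2\Big)^{1/2}\Big\|_{L_p[a,b]}.$$
On $V$ we have $P_i^2(\lambda)\le C\operatorname{dist}(\lambda,\partial V)^{-1/2}$ [15]. So for $p<4$ the right side is $O(\sqrt{D/T})$. For $p>4$ it is $O(D/\sqrt T)$, which is $o(\kappa^{-1/p})$ because $\kappa\le T^2$.

**5.2.** Let $p=4$ and $\varepsilon=0$. The preceding bound would now contain the extra factor $(\ln\ln T)^{1/4}$ of [1]. We remove it by using the absence of spectrum outside the band.

Take $\tau=T^{-3/2}$ and construct $V$ as before, but moving outwards. Since $\kappa=T^2$, we may again consider a fixed $V$, now containing $[a,b]$ with margins at most $3\tau$. Let $V'=\cos V$ and $n=\lceil T/2\rceil$, and let $P_i$ be the orthonormal Legendre polynomials of $V'$. For $i<n$ write
$$P_i(\cos\lambda)=\sum_{t=1}^{2n-1}c_{it}\,e^{\sqrt{-1}(t-n)\lambda},\qquad Y_i=\sum_tc_{it}X_t.$$
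The $Y_i$ are real, and
$$\mathbf E_fY_iY_l=\int_{V'}P_iP_l\,w,\qquad w(\cos\lambda)=2f(\lambda)/\sin\lambda.$$
The function $w$ is bounded. Except on the margins it agrees with a function $w_0$ that is analytic and bounded in a fixed neighbourhood of $V'$.

Let $\Pi$ be the projection in $L_2(V')$ onto the polynomials of degree less than $n$, and let $d\nu=n^{-1}\sum_{i<n}P_i^2\,dx$. For a real polynomial $\psi$ of degree at most $D$ put
$$S(\psi)=\frac1n\sum_{i,l<n}Y_iY_l\int_{V'}P_iP_l\,\psi.$$
Identify functions with multiplication operators. The operator $(1-\Pi)\psi\Pi$ has rank at most $D$, and the covariance matrix of $(Y_i)$ has bounded norm. Hence
$$\mathbf E_fS(\psi)=\frac1n\operatorname{tr}(\Pi w\Pi\psi\Pi)=\int\psi w\,d\nu+O\Big(\frac{D\|\psi\|_\infty}n\Big),\qquad \operatorname{Var}S(\psi)\le\frac Cn\int\psi^2d\nu.$$

The density of $\nu$ is of exact order $(\operatorname{dist}(x,\partial V')+n^{-2})^{-1/2}$, by the classical estimate of the Legendre Christoffel function [16]. So the margins have $\nu$-measure $O(T^{-3/4})$. Expanding $\psi$ in Chebyshev polynomials, we also get
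$$\|\psi\|_\infty^2\le CD\Big(\int\psi^2d\nu+n^{-1}\|\psi\|_\infty^2\Big),$$
and therefore $\|\psi\|_\infty^2\le CD\int\psi^2d\nu$. It follows that the reproducing kernel $\Psi_x$ of the polynomials of degree at most $D$ in $L_2(\nu)$ satisfies $\|\Psi_x\|_\infty\le CD$ and $\int\Psi_x^2\,d\nu\le CD$.

The function $w_0$ is approximated geometrically fast by polynomials. Thus, uniformly on $V'$, the statistic $S(\Psi_x)$ estimates $w_0(x)$ with bias $O(D^2T^{-3/4})$ and variance $O(D/T)$. It is a Gaussian quadratic form, so its fourth central moment is $O(D^2/T^2)$. With
$$\hat g(\lambda)=\tfrac12S(\Psi_{\cos\lambda})\sin\lambda,$$
the first term in (5.1) has expectation $O(\sqrt{\ln T/T})$, as required.

**5.3.** It remains to prove the lower bounds. Fix an interior point $\theta=(a,b)$ of $\Theta$. The functions to be estimated under $f_\theta$ and $f_{\theta[1]}$ are at $L_p$-distance $\kappa_j(\theta)^{-1/p}$. By (4.1),
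$$\Delta_p(T)\ge c\kappa^{-1/p}.$$

For the other term we adapt the construction in [1, Section 3.3]. Split $[a,b]$ into $D=\lfloor c_3\ln T\rfloor$ cells of equal length $d$, with centres $\lambda_i$. Let $\varphi(x)=(\sin Bx/Bx)^2$, with $B$ so large that three quarters of $\int\varphi$ comes from $|x|\le1/2$. For $\sigma\in\{0,1\}^D$ put
$$g_\sigma(\lambda)=1+\eta\sum_i\sigma_i\,\varphi\Big(\frac{\lambda-\lambda_i}d\Big),\qquad\eta=c_4\sqrt{D/T}.$$
On the real line $|g_\sigma-1|\le C\eta$. On $G$ we have $|g_\sigma-1|\le\eta De^{CD}\to0$, if $c_3$ is small. So the density equal to $g_\sigma(|\lambda|)$ on $E_\theta$ and to $\varepsilon$ elsewhere belongs to the class.

By the choice of $B$,
$$\|g_\sigma-g_{\sigma'}\|_{L_1[a,b]}\ge c\eta D^{-1}\sum_i|\sigma_i-\sigma_i'|.$$
The Varshamov–Gilbert lemma gives at least $2^{D/8}$ of these functions at mutual distances at least $c\eta$. Each corresponding covariance matrix lies between $\Gamma_\theta$ and $(1+C\eta)\Gamma_\theta$. Hence the Kullback–Leibler divergences from $\mathbf P_\theta^1$ are at most $CT\eta^2=Cc_4^2D$. For small $c_4$, Fano's lemma [17, Chapter 2] gives
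$$\Delta_p(T)\ge c\,\Delta_1(T)\ge c\sqrt{\ln T/T}.$$
Theorem 1.3 is proved.
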